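# Bounding the Complete Measure of Mutual Dependence by Sums of Distance Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Matteson measure the mutual dependence of $d$ random vectors in three ways. Their complete measure $\mathcal Q$ is the energy distance between the joint law and the product of its marginals, and their measures $\mathcal R$ and $\mathcal S$ are sums of squared distance covariances. All three vanish together, and we determine how far this equivalence can be made quantitative. For every law, $\mathcal Q$ is at most an absolute constant times the sum of the unsquared distance covariances in $\mathcal R$, and likewise for $\mathcal S$. Hence $\mathcal R$ and $\mathcal S$ are at least of order $\mathcal Q^2/d$, whatever the dimensions and tails, and this order is attained. Conversely, for bounded vectors of fixed dimensions $p_j$, $\mathcal Q$ is at least of order $(\mathcal R+\mathcal S)^\kappa$, with optimal exponent $\kappa=\sum_jp_j-\min_jp_j+1$. If these vectors are also uniformly non-degenerate, then $2$ and $\kappa$ are the exact worst-case exponents relating the sample sizes of the permutation tests. An example with standard normal marginals has $\mathcal Q\le2^{-d}$, while $\mathcal R$ and $\mathcal S$ are at least of order $d^{-3/2}$.

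**Key words:** characteristic functions; distance covariance; energy distance; mutual independence; permutation tests

## 1 Introduction

Consider $d\ge2$ random vectors $X_1\in\mathbb R^{p_1},\dots,X_d\in\mathbb R^{p_d}$ and $n$ independent observations of $X=(X_1,\dots,X_d)$. To test

$$H_0:\ \text{the law of }X\text{ is the product of the laws of }X_1,\dots,X_d,$$

Jin and Matteson (2017) offer a complete measure $\mathcal Q$, an asymmetric measure $\mathcal R$ and a symmetric measure $\mathcal S$. Direct evaluation on a sample costs $O(n^{2d})$ for the first and $O(n^2)$ for the other two. Each is zero exactly under $H_0$. This leaves open whether the cheaper measures can be negligible when the complete measure is large, and whether the reverse can happen. The relevant earlier work falls into four groups.

For two components: Bakirov et al. (2006) based a test on the energy distance between the joint law and the product of its marginals, which is $\mathcal Q$ for $d=2$. Székely et al. (2007) introduced distance covariance. Sejdinovic et al. (2013) identified energy distance and distance covariance as kernel discrepancies, with different kernels. Zhu et al. (2020) showed that sample distance covariance can reduce to a sum of squared covariances in high dimension.

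For several components: Matteson and Tsay (2017) used a sequential sum of distance covariances for independent component analysis. Pfister et al. (2018) introduced the kernel measure dHSIC. Böttcher et al. (2019) and Chakraborty and Zhang (2019) developed higher-order distance covariances.

For comparisons between $\mathcal Q$, $\mathcal R$ and $\mathcal S$: the closest results that we know are in the appendix of Jin and Matteson (2017). They telescope the difference of characteristic functions, and they bound the weight of $\mathcal Q$ by a product weight. That bound has a dimension-dependent constant, and its exponents differ from those in $\mathcal R$ and $\mathcal S$.

For permutation tests: Rindt et al. (2020) proved consistency for dHSIC, and Kim et al. (2022) obtained power guarantees from two moments of the permuted statistic.

Our main result bounds $\mathcal Q$ by a sum of distance covariances, with a constant that depends on neither the law, the number of components nor their dimensions. To our knowledge, it is new even for $d=2$. The reverse comparison is much weaker: for $d$ bounded scalar components, its optimal exponent is $d$.

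Section 2 recalls the measures. Sections 3 and 4 give lower bounds in the two directions, and Section 5 constructs examples that attain them. Section 6 converts the bounds into statements about sample sizes, and Section 7 concludes. The appendix contains the proofs.

Throughout, $p=\sum_jp_j$ and $\kappa=p-\min_jp_j+1$. We write $X_{c^+}=(X_{c+1},\dots,X_d)$, and $X_{-c}$ for $X$ without $X_c$. The vector $X'$ is an independent copy of $X$, and $\widetilde X$ has independent components with the same marginals as $X$. Characteristic functions are denoted by $\phi$, with $\phi_j=\phi_{X_j}$ and $\Delta=\phi_X-\phi_{\widetilde X}$. Unless stated otherwise, $C$ and $c_0$ are positive absolute constants that may change between occurrences.

## 2 Distance Covariance and Measures of Mutual Dependence

On $\mathbb R^q$, let $\omega_q(t)=\Gamma(\frac{q+1}2)\,\pi^{-(q+1)/2}|t|^{-q-1}$. The distance covariance $\mathcal V(U,W)\ge0$ of $U\in\mathbb R^{q_1}$ and $W\in\mathbb R^{q_2}$ is given by

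$$\mathcal V^2(U,W)=\iint|\phi_{(U,W)}(s,t)-\phi_U(s)\phi_W(t)|^2\,\omega_{q_1}(s)\,\omega_{q_2}(t)\,ds\,dt.$$

**Definition 1** (Jin and Matteson, 2017). The complete, asymmetric and symmetric measures are

$$\mathcal Q=\int|\Delta(t)|^2\omega_p(t)\,dt,\qquad \mathcal R=\sum_{c=1}^{d-1}\mathcal V^2(X_c,X_{c^+}),\qquad \mathcal S=\sum_{c=1}^{d}\mathcal V^2(X_c,X_{-c}).$$

Let $\mathcal Q(U,W)$ be the complete measure of the two components $U,W$. Replacing $\mathcal V^2(\cdot,\cdot)$ by $\mathcal Q(\cdot,\cdot)$ in $\mathcal R$ and $\mathcal S$ gives the variants $\mathcal J$ and $\mathcal I$, respectively.

These quantities are defined in $[0,\infty]$ for every law, continuous or not. Their values at the empirical law are the statistics $\mathcal Q_n,\mathcal R_n,\mathcal S_n$, and so on.

We compare them through the Gaussian mixture representation of Euclidean distance (Schoenberg, 1938). Let $\gamma_r=\mathcal N(0,2r^{-2}I)$ in any dimension, so that $\int e^{i\langle t,x\rangle}d\gamma_r(t)=e^{-|x|^2/r^2}$. Let $Y_c$ denote $X_{c^+}$ in the asymmetric case and $X_{-c}$ in the symmetric case. Put

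$$D_c=\phi_{(X_c,Y_c)}-\phi_c\,\phi_{Y_c},\qquad H(r)=\int|\Delta|^2d\gamma_r,\qquad h_c(u,r)=\int|D_c|^2\,d(\gamma_u\otimes\gamma_r).$$

Thus $H(r)$ is the Gaussian dHSIC with bandwidth $r$. Both $H$ and $h_c$ are at most $4$.

**Lemma 1.** *For every law,*

$$\mathcal Q=\frac1{\sqrt\pi}\int_0^\infty H(r)\,dr,\qquad \mathcal Q(X_c,Y_c)=\frac1{\sqrt\pi}\int_0^\infty h_c(r,r)\,dr,$$

$$\mathcal V^2(X_c,Y_c)=\frac1\pi\int_0^\infty\!\!\int_0^\infty h_c(u,r)\,du\,dr.$$

## 3 Lower Bounds for Asymmetric and Symmetric Measures

The next theorem needs no moment assumption.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d$, all dimensions and every law of $X$,*

$$\mathcal Q\le C\sum_{c=1}^{d-1}\mathcal V(X_c,X_{c^+})\qquad\text{and}\qquad \mathcal Q\le C\sum_{c=1}^{d}\mathcal V(X_c,X_{-c}).$$

*Consequently,*

$$\min(\mathcal R,\mathcal S)\ge\frac{\mathcal Q^2}{C^2d}.$$

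Since empirical laws are allowed, the same inequalities hold for the statistics on every data set. The square is forced by scaling, and Example 1 shows that the factor $d$ is necessary.

The proof faces two difficulties. First, $\mathcal Q$ gives all components the same bandwidth, whereas the diagonal $u=r$ is a null set in the integral for $\mathcal V^2$. We reach the diagonal by interpolation, using derivative bounds whose total over the components can be controlled independently of $d$.

Second, the symmetric terms do not telescope. At a single bandwidth, they directly give only that $\phi_X$ is close to some multiple $\lambda\phi_{\widetilde X}$. We show that $\lambda$ is suitably close to $1$ through a differential inequality in the bandwidth.

The variants $\mathcal J$ and $\mathcal I$ use only the diagonal $u=r$. For the symmetric variant, the dimension then enters the bound.

**Theorem 2.** *For every law of $X$,*

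$$\mathcal J\ge\frac{\mathcal Q}{d-1}\qquad\text{and}\qquad \mathcal I\ge\frac{\mathcal Q}{8p+1}.$$

The first bound follows directly from Lemma 1 and the known telescoping identity, and Example 1 attains its order. The second is new. Example 2 attains its order whenever $d\ge3$ and the dimensions are equal.

## 4 Lower Bound for Complete Measure

In the opposite direction, we consider bounded components. Here the exponent itself depends on the dimensions.

**Theorem 3.** *If $|X_j|\le1$ for all $j$, then*

$$\mathcal Q\ge c_p\,(\mathcal R+\mathcal S)^\kappa,$$

*where $c_p>0$ depends only on $p$.*

Example 4 shows that $\kappa$ cannot be lowered for any choice of $p_1,\dots,p_d$, even if $\mathcal R+\mathcal S$ is replaced by $\min(\mathcal R,\mathcal S)$.

## 5 Illustrative Examples

The claims in each example are proved in the appendix.

### 5.1 Small Asymmetric and Symmetric Measures

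**Example 1** (rare shared shocks). Let $k=\lfloor d/2\rfloor$, and let $Z_1,\dots,Z_k$ be independent Bernoulli variables with mean $1/(2k)$. Set $X_{2i-1}=X_{2i}=Z_i$, and set $X_d=0$ if $d$ is odd. For every ordering of the components,

$$\mathcal Q\ge c_0\qquad\text{and}\qquad\max(\mathcal R,\mathcal S,\mathcal J,\mathcal I)\le6/d.$$

Adding small independent bounded noise gives an example with a density and the same orders.

**Example 2** (multivariate normal marginals). Let $d\ge3$ and $p_1=\dots=p_d=q$. Define

$$f(u)=\sum_{i\ne j}u_i^2u_j-\frac4{d-2}\sum_{i<j<k}u_iu_ju_k,\qquad v_j=\frac{e^{\epsilon|t_j|^2}-1}{\epsilon},$$

where the first sum is over ordered pairs. For small $\epsilon>0$ and then small $\eta>0$, the function $e^{-|t|^2/2}\{1+\eta f(v)\}$ is the characteristic function of a dependent law with standard normal marginals. This law satisfies $\mathcal I\le C\mathcal Q/p$.

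For the next two examples, let $\rho_j$ be the uniform density on the unit ball of $\mathbb R^{p_j}$. Fix a smooth $g_j\ne0$ with $|g_j|\le\rho_j$ and Fourier transform $\hat g_j(t)=O(|t|^p)$ at zero. A small multiple of a $p$-th derivative of a bump function will do. For $0<\epsilon\le1$ and a function $g$ on $\mathbb R^q$, write $g^\epsilon=\epsilon^{-q}g(\cdot/\epsilon)$. Put $\mu_j=(\rho_j+\rho_j^\epsilon)/2$. The constants implied by $\asymp$ do not depend on $\epsilon$.

**Example 3** (fine scale in every component). The density $\prod_j\mu_j+2^{-d}\prod_jg_j^\epsilon$ has

$$\mathcal Q\asymp\epsilon\qquad\text{and}\qquad\mathcal R\asymp\mathcal S\asymp\epsilon^2.$$

### 5.2 Small Complete Measure

**Example 4** (fine scale in one component). Choose $j$ with $p_j$ minimal. Let $i=d$ if $j<d$, and $i=d-1$ otherwise. The density $(\mu_j\rho_i+\frac12g_j^\epsilon g_i)\prod_{l\ne i,j}\rho_l$ has

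$$\mathcal Q\asymp\epsilon^\kappa\qquad\text{and}\qquad\mathcal R\asymp\mathcal S\asymp\epsilon.$$

The last example lets $d$ grow. It adapts the sinusoidal alternatives used by Sejdinovic et al. (2013).

**Example 5** (one dependent pair). Let $\varphi$ be the standard normal density on $\mathbb R$. The density

$$\{1+\sin(x_{d-1})\sin(\sqrt d\,x_d)\}\prod_{j=1}^d\varphi(x_j)$$

has standard normal marginals, and

$$\mathcal Q\le2^{-d}\qquad\text{and}\qquad\min(\mathcal R,\mathcal S)\ge c_0d^{-3/2}.$$

Theorem 1 excludes the reverse situation. If $\mathcal Q$ is at least an inverse polynomial in $d$, then so are $\mathcal R$ and $\mathcal S$.

## 6 Sample Size Studies

The simulations of Jin and Matteson (2017) found similar power for $\mathcal Q_n$, $\mathcal R_n$ and $\mathcal S_n$. We now determine how much these tests can differ.

Fix $0<\alpha<\beta<1$ and an integer $B\ge1/\alpha-1$. For $\mathcal T\in\{\mathcal Q,\mathcal R,\mathcal S\}$, recompute $\mathcal T_n$ after independently permuting the observations of each component. Repeat this $B$ times to obtain $\mathcal T_n^1,\dots,\mathcal T_n^B$. The test rejects if

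$$1+\#\{i:\mathcal T_n^i\ge\mathcal T_n\}\le\alpha(B+1).$$

**Definition 2.** The sample size $n_{\mathcal T}(P)$ is the least positive integer from which onward this test has power at least $\beta$ against $P$. For $0<a\le1/8$, the class $\mathcal P_a$ consists of the laws violating $H_0$ for which $|X_j|\le1$ and $\mathrm E|X_j-X_j'|\ge a$ for all $j$.

**Theorem 4.** *Fix $d,p_1,\dots,p_d,a,\alpha,\beta,B$. There are positive constants $c_1,C_1,C_2$, depending only on these parameters, with the following properties on $\mathcal P_a$.*

*(i) For $\mathcal T\in\{\mathcal Q,\mathcal R,\mathcal S\}$, we have $c_1/\mathcal T\le n_{\mathcal T}\le C_1/\mathcal T$.*

*(ii) For $\mathcal T\in\{\mathcal R,\mathcal S\}$,*

$$n_{\mathcal T}\le C_2\,n_{\mathcal Q}^{2}\qquad\text{and}\qquad n_{\mathcal Q}\le C_2\,n_{\mathcal T}^{\kappa},$$

*and neither exponent can be lowered.*

For $d$ scalar components in this class, replacing the complete test by either cheaper test at worst squares the sample size, up to a constant. The opposite replacement can raise it to the power $d$.

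## 7 Conclusion

The asymmetric and symmetric measures are always at least of order $\mathcal Q^2/d$, and this order cannot be improved. For bounded components of fixed dimensions, the reverse comparison has optimal exponent $\kappa$. Under a further non-degeneracy condition, both exponents carry over to the permutation tests.

We have not optimized the constant in Theorem 1. For $d=2$, two equal fair Bernoulli variables give $\mathcal Q/\mathcal V=1-1/\sqrt2$, and we do not know whether this ratio is maximal. Our sample size comparison keeps the dimensions fixed, so the exponential gap in Example 5 is established only for the population measures. We have not treated the simplified statistics based on incomplete V-statistics.

## Appendix

We prove Lemma 1, Theorems 1–3, the claims of Examples 1–5, and Theorem 4, with two auxiliary lemmas.

### Lemma 1

*Proof.* On $\mathbb R^q$, the density of $\gamma_r$ is $(r^2/4\pi)^{q/2}e^{-r^2|t|^2/4}$. Its integral over $r>0$ is $\sqrt\pi\,\omega_q(t)$. Tonelli's theorem gives all three identities. ∎

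### Lemma 2

We use a standard interpolation inequality of Landau–Kolmogorov type.

**Lemma 2.** *Let $f\in C^4[1/2,1]$ be complex-valued, with $|f^{(4)}|\le M$.*

*(i) If $\int|f|^2\le b^2$, then $|f(1)|+|f'(1)|\le C(b+M^{1/3}b^{2/3})$.*

*(ii) If $\int|f|\le b^2\le4$, then $|f(1)|\le C(1+M)b^{4/3}$.*

*Proof.* We may assume $b,M>0$. Let $0<\ell\le1/2$. On $[1-\ell,1]$, the cubic Taylor polynomial of $f$ at $1$ is within $M\ell^4$ of $f$. Rescaling and the equivalence of norms on cubic polynomials give

$$|f(1)|+\ell|f'(1)|\le C\Big(\ell^{-1}\int_{1-\ell}^1|f|+M\ell^4\Big).$$

In case (i), this yields $|f(1)|+|f'(1)|\le C(b\ell^{-3/2}+M\ell^3)$, and we take $\ell=\frac12\min\{1,(b/M)^{2/9}\}$. In case (ii), we take $\ell=\frac12(b/2)^{2/3}$. ∎

### Theorem 1

*Proof.* **(i) Common estimates.** Let $V$ be any finite positive number with $V\ge\sum_c\mathcal V(X_c,Y_c)$. It suffices to prove $\mathcal Q\le CV$, since the last assertion then follows from the Cauchy–Schwarz inequality. Set

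$$b_c(r)=\Big(\int_{1/2}^1h_c(xr,r)\,dx\Big)^{1/2},\qquad b(r)=\sum_cb_c(r).$$

Lemma 1 and Minkowski's inequality give

$$\int_0^\infty r\,b(r)^2\,dr\le\pi V^2.\tag{1}$$

By Hölder's inequality,

$$\int_0^\infty\min(1,b^{4/3})\,dr\le V+(\pi V^2)^{2/3}\Big(\int_V^\infty r^{-2}dr\Big)^{1/3}\le CV.\tag{2}$$

For $z\ge0$, $x\in[1/2,1]$ and $1\le k\le4$, differentiation gives

$$|\partial_x^ke^{-z/x^2}|\le Cz(1+z)^3e^{-z}\le C\min\{1-e^{-z},\,e^{-17z/18}\}.\tag{3}$$

Let $\nu$ be the law of $(X_c,Y_c)$ minus the product of its two marginals. Then

$$h_c(xr,r)=\iint e^{-|s-s'|^2/(xr)^2}e^{-|w-w'|^2/r^2}\,\nu(ds,dw)\,\nu(ds',dw').$$

By (3), its fourth derivative in $x$ is bounded by an absolute constant. Lemma 2(ii) therefore gives

$$\sum_ch_c(r,r)\le C\sum_cb_c^{4/3}\le Cb^{4/3}.\tag{4}$$

Now fix $r$, and take norms and inner products in $L^2(\gamma_r)$. Let $\Pi_c$ be the orthogonal projection onto functions of the form $\phi_c(t_c)v(t_{-c})$. These projections commute, since they act on different tensor factors. Define

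$$\sigma_c=\|\phi_c\|\in(0,1],\qquad m_c(x)=\mathrm E\big[e^{-|X_c-X_c'|^2/(xr)^2}\,\big|\,X_c\big],\qquad\bar m_c(x)=\mathrm E\,m_c(x).$$

Write $m_c=m_c(1)$. Then $\bar m_c(x)\le\bar m_c(1)=\sigma_c^2$ on $[1/2,1]$, and $\sigma_c$ is nondecreasing in $r$. Since $m_c$ is the inner product of $e^{i\langle\cdot,X_c\rangle}$ with $\phi_c$, we also have $0<m_c\le\sigma_c$. By (3) and Jensen's inequality, for $1\le k\le4$,

$$|m_c^{(k)}(x)|\le C\min(1-m_c,\,m_c^{17/18}),\qquad \mathrm E|m_c^{(k)}(x)|\le C\min(1-\sigma_c^2,\,\sigma_c^{17/9}).\tag{5}$$

Let $v$ be a function of the frequency variable of $Y_c$, with $\|v\|=1$. Put $W=\int e^{i\langle t,Y_c\rangle}\overline{v(t)}\,d\gamma_r(t)$, so that $|W|\le1$. Define

$$F(x)=\frac1{\sigma_c}\int D_c\,\overline{\phi_c\,v}\;d(\gamma_{xr}\otimes\gamma_r)=\frac{\mathrm E[m_c(x)W]-\bar m_c(x)\,\mathrm EW}{\sigma_c}.\tag{6}$$

The Cauchy–Schwarz inequality gives $|F(x)|^2\le h_c(xr,r)\bar m_c(x)/\sigma_c^2\le h_c(xr,r)$. Hence

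$$\int_{1/2}^1|F|^2\le b_c^2.\tag{7}$$

**(ii) The asymmetric case.** Telescoping gives

$$\Delta=\sum_{c=1}^{d-1}\Delta_c,\qquad\Delta_c=\phi_1\cdots\phi_{c-1}D_c.$$

If $c<c'$, then $(1-\Pi_{c'})\Delta_{c'}$ lies in the range of $\Pi_c$. The functions $(1-\Pi_c)\Delta_c$ are therefore mutually orthogonal, and (4) gives

$$\Big\|\sum_c(1-\Pi_c)\Delta_c\Big\|^2\le\sum_ch_c(r,r)\le Cb^{4/3}.$$

For the remaining parts, note that $\|\Pi_c\Delta_c\|=\sigma_1\cdots\sigma_{c-1}\sup_v|F(1)|$. By (5),

$$|F^{(4)}|\le C\sigma_c^{-1}\min(1-\sigma_c^2,\sigma_c^{17/9})\le C(1-\sigma_c^2).$$

Lemma 2(i), (7) and Hölder's inequality now give

$$\sum_c\|\Pi_c\Delta_c\|\le Cb+C\Big(\sum_c\sigma_1^2\cdots\sigma_{c-1}^2(1-\sigma_c^2)\Big)^{1/3}b^{2/3}.$$

The sum in parentheses telescopes and is at most $1$. Thus $\sqrt H\le C(b+b^{2/3})$. Together with $H\le4$, this gives $H\le C\min(1,b^{4/3})$. By (2), $\mathcal Q\le CV$.

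**(iii) The symmetric case.** The product $\Pi=\Pi_1\cdots\Pi_d$ projects onto the span of $\phi_{\widetilde X}$. Define

$$\Sigma(r)=\prod_c\sigma_c,\qquad\lambda(r)=\frac{\langle\phi_X,\phi_{\widetilde X}\rangle}{\Sigma^2}=\mathrm E\prod_c\frac{m_c}{\sigma_c^2},$$

$$G(r)=\|(1-\Pi)\phi_X\|^2,\qquad y(r)=\Sigma\,|\lambda-1|.$$

We have $1-\Pi\le\sum_c(1-\Pi_c)$, as in the Efron–Stein inequality, and $(1-\Pi_c)\phi_X=(1-\Pi_c)D_c$. Hence

$$H=G+y^2,\qquad G\le\min\Big\{1,\sum_ch_c(r,r)\Big\}.\tag{8}$$

By (2) and (4), $\int G\le CV$. It remains to prove $\int y^2\le CV$.

The function $\lambda$ is continuously differentiable and tends to $1$ as $r\to\infty$. Since $\Sigma$ is nondecreasing,

$$y(r)\le\int_r^\infty\Sigma(s)\,|\lambda'(s)|\,ds.\tag{9}$$

To bound the integrand, fix $r$ again and put

$$e_c=m_c/\sigma_c\in(0,1],\qquad W_c=\prod_{j\ne c}e_j,\qquad\delta_c=\mathrm E[(1-e_c)W_c].$$

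The sum $\sum_c(1-e_c)W_c$ is the probability of exactly one failure in independent trials with success probabilities $e_c$. Hence $\sum_c\delta_c\le1$.

Let $F_c$ be the function (6) for $v=\prod_{j\ne c}\phi_j/\sigma_j$, for which $W=W_c$. Differentiating the factors of $\lambda$ one at a time gives

$$r\Sigma\lambda'=\sum_c\sigma_c\,\frac{d}{dx}\frac{\mathrm E[m_c(x)W_c]}{\bar m_c(x)}\bigg|_{x=1}=\sum_c\Big(F_c'(1)-F_c(1)\frac{\bar m_c'(1)}{\sigma_c^2}\Big).\tag{10}$$

Let $\sigma=\min_c\sigma_c$ and $\Lambda=\sigma^{-1/9}\ge1$. From (5),

$$\frac{|\bar m_c'(1)|}{\sigma_c^2}\le C\Lambda,\qquad\frac{|m_c^{(4)}(x)|}{\sigma_c}\le C\Lambda(1-m_c).\tag{11}$$

The second bound is immediate if $\sigma_c\ge1/2$. Otherwise $m_c\le\sigma_c<1/2$, so $m_c^{17/18}/\sigma_c\le\Lambda\le2\Lambda(1-m_c)$.

Since $\mathrm Ee_c=\sigma_c$, we have the identity

$$(1-\sigma_c)\,\mathrm EW_c=F_c(1)+\delta_c.$$

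Also $1-m_c\le(1-e_c)+(1-\sigma_c)$ and $1-\sigma_c^2\le2(1-\sigma_c)$. With $T_c=|F_c(1)|+|F_c'(1)|$, it follows from (11) that

$$|F_c^{(4)}|\le C\Lambda\big\{\mathrm E[(1-m_c)W_c]+(1-\sigma_c^2)\,\mathrm EW_c\big\}\le C\Lambda(4\delta_c+3T_c).$$

Lemma 2(i) and (7) give

$$T_c\le C\big\{b_c+\Lambda^{1/3}\delta_c^{1/3}b_c^{2/3}+T_c^{1/3}(\Lambda^{1/2}b_c)^{2/3}\big\}.$$

By Young's inequality, the last term contributes at most $T_c/2+C\Lambda^{1/2}b_c$. Therefore

$$T_c\le C\Lambda^{1/2}(b_c+\delta_c^{1/3}b_c^{2/3}).$$

Summing in (10), and using (11), Hölder's inequality and $\sum_c\delta_c\le1$, we obtain

$$r\Sigma|\lambda'|\le C\sigma^{-1/6}(b+b^{2/3}).$$

As $\sigma$ is nondecreasing in $r$, (9), (1) and Hölder's inequality imply

$$\sigma(r)^{1/6}y(r)\le C\int_r^\infty\{b(s)+b(s)^{2/3}\}\frac{ds}s\le C\Big\{\frac Vr+\Big(\frac Vr\Big)^{2/3}\Big\}.$$

Finally, $y=|\mathrm E\prod_ce_c-\prod_c\sigma_c|$. Both terms lie in $[0,\sigma]$, so $y\le\sigma\le1$. For $r\ge V$ we conclude that $y^{7/6}\le C(V/r)^{2/3}$, that is, $y^2\le C(V/r)^{8/7}$. Hence $\int_0^\infty y^2\le CV$. ∎

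### Theorem 2

*Proof.* In the asymmetric case, $\Delta=\sum_c\Delta_c$ gives $H(r)\le(d-1)\sum_ch_c(r,r)$. Lemma 1 yields the bound for $\mathcal J$.

For $\mathcal I$ we use (8) and (9), which hold for every law. Let $\tau(r)$ and $\tau_2(r)$ be the mean and variance of $|t|^2$ under the probability measure $\Sigma^{-2}|\phi_{\widetilde X}|^2\,d\gamma_r$. Differentiating the Gaussian density gives

$$\tau'=-\frac r2\tau_2,\qquad(\log\Sigma^2)'=\frac pr-\frac r2\tau,$$

$$\lambda'=-\frac r{2\Sigma^2}\big\langle(1-\Pi)\phi_X,\ (|t|^2-\tau)\phi_{\widetilde X}\big\rangle.$$

Since $\Sigma$ is nondecreasing, $\tau\le2p/r^2$. The Cauchy–Schwarz inequality gives $\Sigma^2|\lambda'|^2\le-\frac r2\tau'G$. Integrating by parts,

$$\int_r^\infty\frac{s^{3/2}}2(-\tau'(s))\,ds=\frac{r^{3/2}}2\tau(r)+\frac34\int_r^\infty s^{1/2}\tau(s)\,ds\le4p\,r^{-1/2}.$$

The Cauchy–Schwarz inequality in (9) therefore yields

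$$y(r)^2\le4p\,r^{-1/2}\int_r^\infty G(s)\,s^{-1/2}ds.$$

By Tonelli's theorem, $\int y^2\le8p\int G$. Now (8) and Lemma 1 give $\mathcal Q\le(8p+1)\mathcal I$. ∎

### Theorem 3

*Proof.* Here constants may depend on $p$. After rescaling, we may assume $|X|\le1$. In each dimension, fix a smooth $\chi$ that equals $1$ on the ball of radius $2$ and vanishes outside the ball of radius $3$.

Multiplication by $\chi$ leaves the laws of $X$ and $\widetilde X$ unchanged, provided the rescaling is by $d^{-1/2}$, as we now assume. Thus $\Delta$ is a constant multiple of $\Delta*\hat\chi$, and

$$|\Delta(k)|^2\le C\int|\Delta(t)|^2|\hat\chi(k-t)|\,dt.$$

Using $1+|t|\le(1+|k|)(1+|k-t|)$ and the rapid decay of $\hat\chi$, we get

$$\sum_{k\in\mathbb Z^p}(1+|k|)^{-p-1}|\Delta(k)|^2\le C\mathcal Q.\tag{12}$$

On $[-\pi,\pi]^q$, the Fourier coefficients of $|x|\chi(x)$ are $O((1+|k|)^{-q-1})$. Indeed, this function equals $\sum_{i\ge0}2^{-i}\theta(2^ix)$, where $\theta(x)=|x|\{\chi(x)-\chi(2x)\}$ is smooth and compactly supported. Its transform is $\sum_i2^{-i(q+1)}\hat\theta(2^{-i}k)$, which has the stated decay.

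Let $X_c,Y_c$ have dimensions $q_1,q_2$. With $\nu$ as in the proof of Theorem 1, the distance formula of Székely et al. (2007) reads

$$\mathcal V^2(X_c,Y_c)=\iint|s-s'|\,|w-w'|\,\nu(ds,dw)\,\nu(ds',dw').$$

Expanding both distances in Fourier series gives

$$\mathcal V^2(X_c,Y_c)\le C\sum_{k,l}A_{kl}|D_c(k,l)|^2,\qquad A_{kl}=(1+|k|)^{-q_1-1}(1+|l|)^{-q_2-1}.$$

Setting the frequencies of unused components to zero, we have

$$|D_c(k,l)|\le|\Delta(k,l)|+|\Delta(k,0)|+|\Delta(0,l)|.$$

Both factors of $A_{kl}$ are summable, so $\mathcal V^2(X_c,Y_c)\le C\sum A_{kl}|\Delta(k,l)|^2$.

Let $L\ge1$. The terms with $|(k,l)|>L$ contribute at most $C/L$, because $|\Delta|\le2$. For the other terms,

$$A_{kl}\le(1+|(k,l)|)^{-\min_jp_j-1}\le CL^{\kappa-1}(1+|(k,l)|)^{-p-1}.$$

By (12), $\mathcal R+\mathcal S\le C(L^{-1}+L^{\kappa-1}\mathcal Q)$. If $0<\mathcal Q\le1$, take $L=\mathcal Q^{-1/\kappa}$. If $\mathcal Q=0$, let $L\to\infty$. If $\mathcal Q>1$, use the fact that $\mathcal R+\mathcal S$ is bounded. ∎

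### Examples 1–5

*Proof for Example 1.* Put $\epsilon=1/(2k)$ and $w=e^{-1/r^2}$. Then

$$\sqrt{H(r)}\ge\int\Delta\,d\gamma_r=(1-\epsilon+\epsilon w^2)^k-(1-\epsilon+\epsilon w)^{2k}\ge k\epsilon(1-\epsilon)^{2k-1}(1-w)^2\ge\frac{(1-w)^2}{2e}.$$

Integrating $H$ over $r\le1$ gives $\mathcal Q\ge c_0$.

We have $D_c=0$ unless $Y_c$ contains the duplicate $X_{c'}$ of $X_c$. In that case $|D_c|\le\epsilon|e^{it_c}-1|\,|e^{it_{c'}}-1|$, so

$$h_c(u,r)\le4\epsilon^2(1-e^{-1/u^2})(1-e^{-1/r^2}).$$

Since $\int_0^\infty(1-e^{-1/r^2})\,dr=\sqrt\pi$, each term of each sum is at most $4\epsilon^2$. At most $2k$ terms are nonzero, so each sum is at most $2/k\le6/d$. The statement about noise holds because the measures are weakly continuous on laws with a common bounded support. ∎

*Proof for Example 2.* For $\epsilon\le1/8$, the function $e^{-|t|^2/2}f(v)$ is a real linear combination of centered normal characteristic functions. Their covariance matrices are diagonal, with entries in $[1/2,1]$, so their densities are bounded multiples of the standard normal density. As $f(0)=0$, small $\eta$ gives a probability law. Its marginals are standard normal because $f$ vanishes on the axes.

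Let $f_c=f-f|_{u_c=0}$. Then $\Delta=\eta e^{-|t|^2/2}f(v)$ and $D_c=\eta e^{-|t|^2/2}f_c(v)$, so $\mathcal I/\mathcal Q$ does not depend on $\eta$. As $\epsilon\to0$, we have $v_j\to|t_j|^2$. The weights are radial, and $f,f_c$ are homogeneous cubics. Dominated convergence and polar coordinates therefore give

$$\frac{\mathcal I}{\mathcal Q}\longrightarrow\frac{\sum_c\mathrm Ef_c(U)^2}{\mathrm Ef(U)^2},$$

where $U_1,\dots,U_d$ are independent $\chi_q^2/q$ variables.

We have $\mathrm Ef(U)\ge d(d-1)/3$. The coefficients of $f_c$ sum to zero, and their absolute values sum to $4(d-1)$. Every cubic monomial in $U$ is within $Cq^{-1/2}$ of $1$ in $L^2$. Hence $\mathrm Ef_c(U)^2\le Cd^2/q$, and the limit is at most $C/(dq)=C/p$. ∎

*Proof for Example 3.* The stated function is a density because $|g_j^\epsilon|\le2\mu_j$ and $\int g_j=0$. We have $\Delta=2^{-d}\prod_j\hat g_j(\epsilon t_j)$. Any $d-1$ components are independent, so each $D_c$ equals $\Delta$ or $0$, and $D_1=\Delta$. A change of variables gives the claims. ∎

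*Proof for Example 4.* The stated function is again a density, and

$$\Delta=\tfrac12\hat g_j(\epsilon t_j)\,\hat g_i(t_i)\prod_{l\ne i,j}\hat\rho_l(t_l).$$

Use $|t|\ge|t_j|$, and integrate the other variables by Plancherel's theorem. This bounds $\mathcal Q$ by a constant, independent of $\epsilon$, times

$$\int|\hat g_j(\epsilon t_j)|^2|t_j|^{-p-1}dt_j=\epsilon^\kappa\int|\hat g_j(s)|^2|s|^{-p-1}ds.$$

The last integral is finite by the choice of $g_j$.

By the choice of $i$, both $\mathcal R$ and $\mathcal S$ contain a term with $X_j$ alone on one side and $X_i$ included on the other. Its integral factorizes and equals a positive constant times $\epsilon$. Theorem 3 supplies the remaining inequalities. ∎

*Proof for Example 5.* Let $s=(1+4/r^2)^{-1/2}$, which is the squared $L^2(\gamma_r)$ norm of $e^{-t^2/2}$. The Fourier transform of $\varphi(x)\sin(Tx)$ is $ie^{-(t^2+T^2)/2}\sinh(Tt)$. Its squared norm is

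$$A_T(r)=\frac s2\big(e^{-T^2s^2}-e^{-T^2}\big).$$

Therefore

$$H=s^{d-2}A_1A_{\sqrt d}\le\tfrac14(se^{-s^2})^d(1-s^2).$$

Since $se^{-s^2}<1/2$ and $\int_0^\infty(1-s^2)\,dr=\pi$, we get $\mathcal Q\le2^{-d}$.

Both $\mathcal V^2(X_{d-1},X_d)$ and $\mathcal V^2(X_d,X_{-d})$ are at least

$$\frac1\pi\int_0^\infty A_{\sqrt d}\,dr\ \int_0^\infty s^{d-2}A_1\,dr.$$

The first integral is at least $c_0/d$, from the interval $[\frac12d^{-1/2},d^{-1/2}]$. The second is at least $c_0/\sqrt d$, from the interval $[\sqrt d,2\sqrt d]$. ∎

### Lemma 3

Consider arrays with $n$ rows and $d$ columns, with entries in arbitrary measurable spaces. Let $\Psi$ be a bounded measurable function of $d$ rows with values in a separable Hilbert space, and put $\xi(P)=\int\Psi\,dP^{\otimes d}$.

**Lemma 3.** *Let $\hat P$ be the empirical law of the rows of an array generated in one of two ways.*

*(a) The rows are i.i.d. with law $P$.*

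*(b) The columns of a fixed array are independently permuted, and $P$ is the product of their empirical laws.*

*Then*

$$\mathrm E\|\xi(\hat P)-\xi(P)\|^2\le\frac{4d^3}n\int\|\Psi\|^2dP^{\otimes d}+\frac{8d^6}{n^2}\sup\|\Psi\|^2.$$

*Proof.* Comparing sampling with and without replacement shows that $\mathrm E\hat P^{\otimes d}$ is within $d^3/n$ of $P^{\otimes d}$ in total variation. The bias thus has norm at most $2d^3\sup\|\Psi\|/n$, and

$$M:=\mathrm E\int\|\Psi\|^2d\hat P^{\otimes d}\le\int\|\Psi\|^2dP^{\otimes d}+\frac{d^3}n\sup\|\Psi\|^2.$$

In case (a), resample a uniformly chosen row. In case (b), exchange two independently and uniformly chosen entries of one column. The norm of the change in $\xi(\hat P)$ is at most $n^{-1}$ times a sum of at most $4d$ averages of $\|\Psi\|$. Each average is over the old or the new array, with one argument fixed at a chosen row. By Jensen's inequality, each has second moment at most $M$. The mean squared change is therefore at most $16d^2M/n^2$.

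In case (a), the variance is at most $n/2$ times the mean squared change (Efron and Stein, 1981). In case (b), it is at most $n/4$ times the sum over columns of the mean squared changes. This follows by tensorization from the spectral gap $2/n$ of random transpositions (Diaconis and Shahshahani, 1981). Both inequalities extend to Hilbert spaces coordinatewise, and give variance at most $4d^3M/n$. Adding the squared bias completes the proof. ∎

### Theorem 4

*Proof.* **(i) Representation.** For $x\in\mathbb R^q$, let $\psi(x)=e^{i\langle\cdot,x\rangle}-1\in L^2(\omega_q)$. Then $\|\psi(x)-\psi(x')\|^2=2|x-x'|$. For rows $x^1,\dots,x^d$, define

$$\Psi=\psi(x^1)-\psi(x_1^1,\dots,x_d^d)\quad\text{for }\mathcal Q,\qquad \Psi=\bigoplus_c\psi(x_c^1)\otimes\{\psi(y_c^1)-\psi(y_c^2)\}\quad\text{for }\mathcal R,\mathcal S.$$

Here $y_c^k$ is the part of $x^k$ corresponding to $Y_c$. In each case $\mathcal T(P)=\|\xi(P)\|^2$, and $\xi$ vanishes exactly at product laws. On the compact set under consideration, $\Psi$ is uniformly continuous and $\|\Psi\|^2\le8d^{3/2}$.

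**(ii) Upper bound.** By Lemma 3 and Chebyshev's inequality, with probability at least $1-C(B+1)d^8/(n\mathcal T)$,

$$\max_i\mathcal T_n^i<\mathcal T/4<\mathcal T_n.$$

The test rejects on this event. As $\mathcal T$ is bounded, $n_{\mathcal T}\le C_1/\mathcal T$.

**(iii) Lower bound.** Suppose that $n_{\mathcal T}(P_k)\mathcal T(P_k)\to0$ for some $P_k\in\mathcal P_a$. Put

$$n_k=\max\{n_{\mathcal T}(P_k),\lceil\mathcal T(P_k)^{-1/2}\rceil\}.$$

Then $n_k\to\infty$ and $n_k\mathcal T(P_k)\to0$, while the power at sample size $n_k$ is at least $\beta$. Passing to a subsequence, we may assume that $n_k\ge k$ and that $P_k$ converges weakly to a law $P_0$. This is a product law with non-degenerate marginals.

Under $P_0$, Hoeffding's projection and the central limit theorem in Hilbert space give $\sqrt n\,\xi(\hat P)\Rightarrow\zeta$, a centered Gaussian element. To see that $\zeta\ne0$, take bounded, centered, non-null functions $f_1(x_1)$ and $f_2(x_2)$. Along the laws $(1+\eta f_1f_2)P_0$, the value of $\xi$ for $\mathcal Q$, and its first block for $\mathcal R$ and $\mathcal S$, is linear in $\eta$ and nonzero. The Hoeffding projection represents the derivative of $\xi$, so it is nonzero. Hence $\|\zeta\|$ has no atoms.

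For an array whose entries are pairs, let $\Psi^*$ be $\Psi$ of the first members minus $\Psi$ of the second members. Couple $P_k$ and $P_0$ so that their mean distance tends to zero. By uniform continuity, the integral of $\|\Psi^*\|^2$ tends to zero. Lemma 3(a) for $\Psi^*$, together with $n_k\mathcal T(P_k)\to0$, shows that $(n_k\mathcal T_{n_k})^{1/2}\Rightarrow\|\zeta\|$ under $P_k$ too.

Call a sequence of arrays with $n_k$ rows *regular* if the empirical laws of its columns converge to the marginals of $P_0$. Given two regular sequences, reorder the entries within columns so that the mean distance between corresponding entries tends to zero. Lemma 3(b) for $\Psi^*$ then shows that their permutation laws of $(n_k\mathcal T_{n_k})^{1/2}$ are at Wasserstein distance $o(1)$.

Samples from $P_0$, and samples from $P_k$, are almost surely regular, by Hoeffding's inequality and the Borel–Cantelli lemma. Moreover, a permuted sample from $P_0$ is again a sample from $P_0$. Averaging over such samples shows that the permutation law of every regular sequence converges to the law of $\|\zeta\|$.

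The $B$ permuted statistics are conditionally i.i.d. given the sample. Under $P_k$, the rescaled observed and permuted statistics therefore converge jointly to $B+1$ independent copies of $\|\zeta\|$. The power tends to $\lfloor\alpha(B+1)\rfloor/(B+1)<\beta$, a contradiction. This proves the first assertion of the theorem.

**(iv) Comparison.** Combining the first assertion with Theorems 1 and 3 gives the two inequalities between sample sizes.

In Examples 3 and 4, each marginal density is at least $\rho_j/2$. Two independent points with density $\rho_j$ have mean distance at least $1/2$, so both examples belong to $\mathcal P_a$. For $\mathcal T\in\{\mathcal R,\mathcal S\}$, Example 3 has $n_{\mathcal Q}\asymp\epsilon^{-1}$ and $n_{\mathcal T}\asymp\epsilon^{-2}$. Example 4 has $n_{\mathcal T}\asymp\epsilon^{-1}$ and $n_{\mathcal Q}\asymp\epsilon^{-\kappa}$. Letting $\epsilon\to0$ shows that neither exponent can be lowered. ∎
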